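\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand\mcS{\mathcal{S}}
\newcommand\mcT{\mathcal{T}}
\newcommand\FA{\mathcal{F}_{\mathcal{A}}}
\newcommand\GA{\mathcal{G}_{\mathcal{A}}}
\newcommand\hR{\widehat{R}}
\newcommand\bW{\bar{W}}
\newcommand\bgamma{\bar{\gamma}}
\newcommand\MPA{\mathrm{MPA}}
\newcommand\fmp{f_{\mathrm{mp}}}
\newcommand\Fr{\mathrm{Fr}}

\begin{document}
\title{A Simple Proof of the Majority Predictor Accuracy Bounds Using Perceptron Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary, self-contained proof of the generalization bounds of Nguyen, Ho, Dinh, Hassner and Nguyen for deep transfer learning. Their proof imports a norm-based margin bound for deep networks. Ours rebuilds the network from its initialization by a short list of perceptron updates and takes one union bound over all such lists.
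\end{abstract}

\section{Introduction}

Nguyen et al.~\cite{mpa} bound the risk of a transferred neural network by three terms: the training error on the source task, one minus the \emph{majority predictor accuracy} (MPA), and a norm-based term of order $\widetilde{\mathcal{O}}(1/\sqrt n)$. The first two come from a short counting argument. The difficulty lies in the third, which they quote from Ledent et al.~\cite{ledent}. That result starts from Zhang's $\ell_\infty$ covering bound~\cite{zhang}, builds a cover for each layer, composes the covers, and passes through Dudley's entropy integral and Rademacher complexity. A further step then makes it valid for norms and margins chosen after training.

We prove the whole bound directly. The perceptron rule reproduces each neuron on a training sample and a test sample. Each update is described by five small integers, and the number of updates is at most a constant times the squared complexity in the bound. Hoeffding's inequality finishes the proof. No covering theorem, surrogate loss, entropy integral or Rademacher average is used. Since the description includes the step sizes, the one union bound already handles all norms and all margins.

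We obtain in this way (1) the main theorem of~\cite{mpa}, on fully connected networks, with an explicit logarithmic factor, (2) its convolutional counterpart, and (3) the versions of both for different training inputs. The only outside results in these proofs are the inequalities of Markov, Chebyshev and Hoeffding.

\textbf{Related Work.} Our ingredients are classical, and the contribution is their arrangement. The potential argument in Lemma~\ref{lem:fit} is of Novikoff's type~\cite{novikoff}. Closest to our use of it are Graepel et al.~\cite{graepel} and Zhang~\cite{zhang}, who turn mistake bounds for linear predictors into compression bounds and covers, respectively. Lemma~\ref{lem:code} combines the double sample of~\cite{vc} with Occam's razor~\cite{occam}. We propagate errors through the layers as in~\cite{bartlett,neyshabur}. For convolutional networks we borrow the allocation of errors in~\cite{bartlett} and the device of adding activation tests to the loss~\cite{weima,ledent}. Lemma~\ref{lem:mpa} and the reduction in Section~\ref{sec:diff} are from~\cite{mpa} and are reproved here.

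The other approaches we know give different statements. Bartlett et al.~\cite{bartlett} need the $(2,1)$-norm of the last layer in place of its Frobenius norm, and the PAC-Bayes proof of~\cite{neyshabur} loses the square root of the width. Random compression has been used to bound the risk of a compressed network~\cite{arora} and of the original one~\cite{gronlund} in terms of noise stability. Shamir's recent bound~\cite{shamir} needs only Frobenius and spectral norms, but has rate $n^{-1/4}$ and no reference matrices.

\section{Deep Transfer Learning: Setting and Notation}

We use the setting of~\cite{mpa}. The source data $\mcS=\{(x_i,s_i)\}_{i=1}^n$ and target data $\mcT=\{(x_i,t_i)\}_{i=1}^n$ are iid samples with labels in $[m_S]$ and $[m_T]$, where $m_T\ge2$. Until Section~\ref{sec:diff} they have the same inputs $x_i\in\mathbb{R}^d$.

A score function $f:\mathbb{R}^d\to\mathbb{R}^{m_T}$ predicts a label of highest score. Let $R_T(f)$ be its error probability on a fresh target example. Its margin and empirical margin risk are
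\begin{align*}
\mu_f(x,t)&=f(x)_t-\max_{t'\ne t}f(x)_{t'},\\
\hR_{\mcT,\gamma}(f)&=\frac1n\sum_{i=1}^n\mathbf{1}[\mu_f(x_i,t_i)<\gamma].
\end{align*}
Note that $R_T(f)\le\mathbb{P}(\mu_f\le0)$ and that $|\mu_f-\mu_g|\le2\|f(x)-g(x)\|_\infty$ at every $(x,t)$.

Training has two stages. First, a feature extractor $w^*$ and a head $h^*$ minimize $\hR_{\mcS}(w,h)$, the fraction of $\mcS$ misclassified by $h\circ w$. Second, for a given $\gamma$, a new head $k^*$ minimizes $\hR_{\mcT,\gamma}(k\circ w^*)$ over a class $\Omega_k$. The transferred model is $k^*\circ w^*$.

Unmarked vector norms are Euclidean. A matrix $A$ has rows $A_j$, spectral norm $\|A\|_\sigma$, Frobenius norm $\|A\|_{\Fr}$, and $\|A\|_{2,1}=\sum_j\|A_j\|$. A power of two is a number $2^m$ with $m\in\mathbb{Z}$. The constant $C$ and those in $O(\cdot)$ are absolute.

\section{The Majority Predictor and Its Accuracy}

For a source label $s$, let $\fmp(s)$ be a most frequent value of $t_i$ among the indices with $s_i=s$.

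\begin{definition}[\cite{mpa}]
$\MPA(\mcT|\mcS)$ is the fraction of indices $i$ with $\fmp(s_i)=t_i$.
\end{definition}

\section{Bounds for Shared Training Inputs}

As in~\cite{mpa}, some target head must do as well as relabeling the output of the source head.

\begin{assumption}\label{ass}
There are $\bgamma>0$ and $\bar k\in\Omega_k$ for which $\hR_{\mcT,\bgamma}(\bar k\circ w^*)$ is at most the fraction of $\mcT$ misclassified by $\fmp\circ h^*\circ w^*$.
\end{assumption}

\begin{lemma}\label{lem:mpa}
Under Assumption~\ref{ass}, every $\gamma\in(0,\bgamma]$ satisfies
\[
\hR_{\mcT,\gamma}(k^*\circ w^*)\le\hR_{\mcS}(w^*,h^*)+1-\MPA(\mcT|\mcS).
\]
\end{lemma}

\begin{proof}
The left side is at most $\hR_{\mcT,\gamma}(\bar k\circ w^*)\le\hR_{\mcT,\bgamma}(\bar k\circ w^*)$. Apply the assumption, noting that $\fmp\circ h^*\circ w^*$ errs at $(x_i,t_i)$ only if $h^*(w^*(x_i))\ne s_i$ or $\fmp(s_i)\ne t_i$.
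\end{proof}

The next lemma fits one layer on a finite set $Z$ of vectors. An \emph{update} adds $\pm2^m z/\|z\|$ to one row of a matrix, where $m\in\mathbb{Z}$ and $0\ne z\in Z$.

\begin{lemma}\label{lem:fit}
Let $A,M$ be matrices of the same size with at most $\bW$ rows, and let $\varepsilon>0$. Updates with $\varepsilon/(3\sqrt{\bW})\le2^m\le\varepsilon$ turn $M$ into a matrix $\hat A$ with
\begin{equation}\label{eq:fit}
|\langle A_j-\hat A_j,z\rangle|\le\tau_j\|z\|\quad\text{for all $j$ and all $z\in Z$},
\end{equation}
where we may choose either of the following:
\begin{itemize}
\item[(a)] $\sum_j\tau_j^2\le\varepsilon^2$, with at most $4\|A-M\|_{2,1}^2/\varepsilon^2$ updates;
\item[(b)] all $\tau_j=\varepsilon$, with at most $2\|A-M\|_{\Fr}^2/\varepsilon^2$ updates.
\end{itemize}
\end{lemma}

\begin{proof}
Put $a_j=\|A_j-M_j\|$ and $b=\sum_ja_j$. We may assume $b>0$. For (a), take $\tau_j^2=\frac12\varepsilon^2(a_j/b+1/\bW)$.

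Start at $\hat A=M$. Fix $j$, and let $\eta$ be the power of two in $(\tau_j/2,\tau_j]$; it lies in the stated range. While the residual $r=A_j-\hat A_j$ violates~\eqref{eq:fit}, some $v=\pm z/\|z\|$ has $\langle r,v\rangle>\tau_j$, and we add $\eta v$ to $\hat A_j$. Since
\[
\|r-\eta v\|^2\le\|r\|^2-2\eta\tau_j+\eta^2\le\|r\|^2-\tau_j^2/2,
\]
this happens at most $2a_j^2/\tau_j^2$ times. In case (a), that is at most $4a_jb/\varepsilon^2$. Now sum over $j$.
\end{proof}

The last lemma contains all the probability we need. A \emph{code} is a nonempty finite sequence $c$ of integers, and its \emph{cost} is $|c|=3\sum_l\log(2+|c_l|)$. Since $\sum_{m\in\mathbb{Z}}(2+|m|)^{-3}<1/2$, we have $\sum_ce^{-|c|}\le1$. Given a second list $\mcT'$ of $n$ examples, let $u_1,\dots,u_{2n}$ be the inputs of $\mcT$ and $\mcT'$ in lexicographic order. A \emph{decoder} is a fixed measurable rule that turns $c$ and $(u_1,\dots,u_{2n})$ into a loss function $\ell_c(x,t)\in\{0,1\}$.

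\begin{lemma}\label{lem:code}
Fix a decoder. With probability at least $1-\delta$ over $\mcT$, the following holds for all $f$, $\gamma$ and $\Lambda$. If for every $\mcT'$ some code of cost at most $\Lambda$ satisfies
\begin{equation}\label{eq:sandwich}
\mathbf{1}[\mu_f\le0]\le\ell_c\text{ on }\mcT',\qquad
\ell_c\le\mathbf{1}[\mu_f<\gamma]\text{ on }\mcT,
\end{equation}
then
\[
R_T(f)\le\hR_{\mcT,\gamma}(f)+\frac{1+\sqrt{2\Lambda+2\log(2/\delta)}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Draw $\mcT'$ as an independent copy of $\mcT$. Pair the $i$-th examples of the two samples, and condition on the $n$ unordered pairs. This fixes every $\ell_c$. The $n$ differences of $\ell_c$ within pairs are then independent, symmetric and in $[-1,1]$. By Hoeffding's inequality, their average exceeds $a>0$ with probability at most $e^{-na^2/2}$. So the sample averages satisfy
\begin{equation}\label{eq:occam}
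\ell_c(\mcT')\le\ell_c(\mcT)+\sqrt{2(|c|+\log(2/\delta))/n}\quad\text{for all }c,
\end{equation}
except with probability at most $\sum_ce^{-|c|}\delta/2\le\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the sample $\mcT$ is such that~\eqref{eq:occam} has conditional probability at least $1/2$.

Fix such a $\mcT$ and any $f$. By Chebyshev's inequality, with probability at least $3/4$ the fraction of $\mcT'$ with $\mu_f\le0$ is at least $R_T(f)-1/\sqrt n$. Hence some $\mcT'$ has this property and also satisfies~\eqref{eq:occam}. Apply~\eqref{eq:sandwich} to that $\mcT'$.
\end{proof}

\subsection{The Bound for Fully Connected Networks}

Let the transferred model have the form
\[
f(x)=A^L\sigma_{L-1}(A^{L-1}\cdots\sigma_1(A^1x)\cdots),
\]
where $L$ is the total depth ($L_T$ in~\cite{mpa}) and each $A^i$ has at most $\bW$ rows. The maps $\sigma_i$ are $1$-Lipschitz and need not act coordinatewise. As usual $\sigma_i(0)=0$; Section~\ref{sec:disc} shows that this convention, tacit in~\cite{mpa}, is necessary. Reference matrices $M^i$ are fixed before the data are drawn. Put
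\begin{align*}
\rho_i&=\|A^i\|_\sigma, & b_i&=\|A^i-M^i\|_{2,1}\quad(i<L),\\
\rho_L&=\max_j\|A^L_j\|, & b_L&=\|A^L\|_{\Fr}.
\end{align*}
With $P_i=\rho_1\cdots\rho_i$ and $B=\max_i\|x_i\|$, the complexity in~\cite{mpa} is
\[
\FA=LP_L\Big(\sum_{i=1}^L(b_i/\rho_i)^{2/3}\Big)^{3/2}.
\]
Finally, let $N=n+L+\bW+|\log(\gamma/B)|+\sum_i|\log\rho_i|$.

\begin{theorem}\label{thm:fc}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, every $\gamma\in(0,\bgamma]$ satisfies
\[
R_T(k^*\circ w^*)\le\hR_{\mcS}(w^*,h^*)+1-\MPA(\mcT|\mcS)+E_{\mathrm{fc}},
\]
where, with $\FA$ and $N$ evaluated at $k^*\circ w^*$,
\[
E_{\mathrm{fc}}=C\Big(\frac{B\FA}{\gamma\sqrt n}\sqrt{\log N}+\sqrt{\frac{\log(1/\delta)}{n}}\Big).
\]
\end{theorem}

This is Theorem~1 of~\cite{mpa}, with $\sqrt{\log N}$ in place of $\log\bW$ and the logarithms hidden in $\widetilde{\mathcal{O}}$.

\begin{proof}
By Lemma~\ref{lem:mpa}, it suffices to show that with probability at least $1-\delta$, all networks $f$ and all $\gamma>0$ satisfy $R_T(f)\le\hR_{\mcT,\gamma}(f)+E_{\mathrm{fc}}$. We may assume $\gamma\le2BP_L$, since otherwise $\hR_{\mcT,\gamma}(f)=1$. We verify the hypothesis of Lemma~\ref{lem:code}.

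\emph{The decoder.} Read a code as an integer $m_0$ followed by quintuples $(i,j,q,\pm1,m)$. Start from the network with weights $M^1,\dots,M^{L-1},0$. For each quintuple in turn, run the current network on $u_q$, take the vector $y$ entering layer $i$, and add $\pm2^my/\|y\|$ to row $j$ of that layer. With $g$ the final network, set
\[
\ell_c(x,t)=\mathbf{1}[\mu_g(x,t)\le2^{m_0}\|x\|].
\]
Codes that cannot be read in this way get $\ell_c=0$.

\emph{The code.} Fix $f$, $\gamma$ and $\mcT'$. Let $\theta=2^{m_0}$ be the power of two in $[\frac{\gamma}{4B},\frac{\gamma}{2B})$, and put $\varepsilon=\theta/(4LP_L)\le1/(4L)$. For $i=1,\dots,L$ in order, fit $A^i$ by Lemma~\ref{lem:fit} with accuracy $\varepsilon\rho_i$. Take for $Z$ the vectors entering layer $i$ of the current network on $u_1,\dots,u_{2n}$. Use (a) for $i<L$, and (b) with $M=0$ for $i=L$. Record the updates.

\emph{Its accuracy.} Let $x$ be one of the $u_q$. Let $z_i$ and $y_i$ be the outputs of layer $i$ in $f$ and $g$, with $z_0=y_0=x$. Put $\Delta_i=\|z_i-y_i\|$, in the $\ell_\infty$ norm when $i=L$. By~\eqref{eq:fit} and $\|z_{i-1}\|\le P_{i-1}\|x\|$,
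\begin{align*}
\Delta_i&\le\rho_i\Delta_{i-1}+\varepsilon\rho_i\|y_{i-1}\|\\
&\le(1+\varepsilon)\rho_i\Delta_{i-1}+\varepsilon P_i\|x\|.
\end{align*}
Induction gives $\Delta_i\le((1+\varepsilon)^i-1)P_i\|x\|$, so $\Delta_L\le2L\varepsilon P_L\|x\|=\theta\|x\|/2$. Thus $|\mu_f-\mu_g|\le\theta\|x\|$, and on both samples
\[
\mu_f\le0\ \Longrightarrow\ \ell_c=1\ \Longrightarrow\ \mu_f\le2\theta\|x\|.
\]
On $\mcT$ we have $2\theta\|x\|<\gamma$. This proves~\eqref{eq:sandwich}.

\emph{Its cost.} Since $\sum_ir_i^2\le(\sum_ir_i^{2/3})^3$ for $r_i\ge0$, the number of updates is
\[
K\le\frac4{\varepsilon^2}\sum_{i=1}^L\frac{b_i^2}{\rho_i^2}
\le\frac{64\FA^2}{\theta^2}\le2^{10}\Big(\frac{B\FA}{\gamma}\Big)^2.
\]
The code has $5K+1$ entries. Each is $O(N)$ in absolute value; for the exponents $m$ this follows from the range in Lemma~\ref{lem:fit}. Also $B\FA/\gamma\ge BP_L/\gamma\ge1/2$, because $b_L\ge\rho_L$. So Lemma~\ref{lem:code} applies with $\Lambda=O((B\FA/\gamma)^2\log N)$, and its error term is at most $E_{\mathrm{fc}}$.
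\end{proof}

\subsection{The Bound for Convolutional Networks}

Now the rows of $A^i$ are filters. Layer $i$ applies them to every patch of its input, which is a linear map $\tilde A^i$. It may then apply ReLU and max pooling within channels, leaving $\omega_i$ positions per channel. Here $\bW$ bounds the number of neurons in a layer before pooling.

For $i<L$, let $\rho_i$ be the largest spectral norm of a matrix formed by taking one row of $\tilde A^i$ for each pooling window, and let $b_i=\|A^i-M^i\|_{2,1}$. For the last layer, set $\rho_L=\max_j\|A^L_j\|$, $b_L=\|A^L-M^L\|_{\Fr}$ and, by convention, $\omega_L=1$. Two maxima over a window differ by at most the largest difference of entries. Hence layer $i$ is $\rho_i$-Lipschitz, with the $\ell_\infty$ norm on its output when $i=L$.

Write $|z|$ for the largest norm of a patch of $z$. For $0\le i<L$, let $B_i$ be the maximum of $|z_i|$ over the training inputs, where $z_i$ is again the output of layer $i$. Put $B_L=\gamma$, as in~\cite{ledent}. We may take all $B_i$ and $\rho_i$ positive, since otherwise $\hR_{\mcT,\gamma}(f)=1$. The complexity in~\cite{mpa} is $\GA=(\sum_iT_i^{2/3})^{3/2}$, where
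\[
T_i=B_{i-1}b_i\sqrt{\omega_i}\,\kappa_i,\qquad
\kappa_i=\max_{i\le U\le L}\frac{\rho_{i+1}\cdots\rho_U}{B_U}.
\]
Let $N'=n+L+\bW+\sum_{i=0}^L|\log B_i|+\sum_{i=1}^L|\log\rho_i|$.

\begin{theorem}\label{thm:cnn}
For convolutional networks, Theorem~\ref{thm:fc} holds with $E_{\mathrm{fc}}$ replaced by
\[
E_{\mathrm{cv}}=C\Big(\sqrt{\frac{(\GA^2+L)\log N'}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}\Big).
\]
\end{theorem}

This is the explicit form of Theorem~2 of~\cite{mpa}. For a given architecture, the summand $L$ contributes $\widetilde{\mathcal{O}}(1/\sqrt n)$, which is not displayed there. Section~\ref{sec:disc} shows that it cannot be deleted when $C$ is independent of the depth.

\begin{proof}
Use the same decoder, started from $M^1,\dots,M^L$, with two changes. Each update has a sixth integer naming a patch. The code begins with the exponents of $L+1$ powers of two $\theta,\beta_0,\dots,\beta_{L-1}$, and
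\[
\ell_c=\mathbf{1}[\mu_g\le\theta\text{ or }|y_i|>\beta_i\text{ for some }0\le i<L],
\]
where $y_i$ is the output of layer $i$ of $g$.

Choose $\theta\in[\gamma/4,\gamma/2)$ and $\beta_i\in[2B_i,4B_i)$. Let $\alpha_i=\frac12((T_i/\GA)^{2/3}+1/L)$, or $\alpha_i=1/L$ if $\GA=0$, so that $\sum_i\alpha_i=1$. Fit the layers in order as before, now on all incoming patches and with accuracy $\varepsilon_i=\alpha_i/(32B_{i-1}\sqrt{\omega_i}\,\kappa_i)$.

On any $u_q$, replacing $A^i$ by $\hat A^i$ at the input $y_{i-1}$ changes each output in channel $j$ by at most $\tau_j|y_{i-1}|$. Hence $\Delta_i\le\rho_i\Delta_{i-1}+\sqrt{\omega_i}\,\varepsilon_i|y_{i-1}|$, which unrolls to
\[
\Delta_U\le\frac{B_U}{32}\sum_{i=1}^U\alpha_i\frac{|y_{i-1}|}{B_{i-1}}.
\]
So $\Delta_U\le B_U/8$ whenever $|y_i|\le\beta_i$ for all $i<U$. In particular, an input passing all $L$ tests has $|\mu_f-\mu_g|\le\gamma/4\le\theta$. Training inputs pass them all by induction, since $|y_U|\le B_U+\Delta_U\le\beta_U$. These two facts give~\eqref{eq:sandwich}.

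The number of updates is
\[
K\le\sum_i4b_i^2/\varepsilon_i^2=2^{12}\sum_iT_i^2/\alpha_i^2\le2^{14}\GA^2.
\]
The code has $6K+L+1$ entries of absolute value $O(N')$. Apply Lemmas~\ref{lem:code} and~\ref{lem:mpa}.
\end{proof}

\section{Bounds for Different Training Inputs}
\label{sec:diff}

Suppose the target sample is $\mcT=\{(\tilde x_i,t_i)\}_{i=1}^p$, with its own inputs. Following~\cite{mpa,leep}, let the source model label them, giving $\tilde{\mcS}=\{(\tilde x_i,h^*(w^*(\tilde x_i)))\}_{i=1}^p$. Define $\fmp$ and read Assumption~\ref{ass} with $\tilde{\mcS}$ in place of $\mcS$. The following statement covers Theorems~3 and~4 of~\cite{mpa}.

\begin{theorem}
Under this assumption, with probability at least $1-\delta$, every $\gamma\in(0,\bgamma]$ satisfies
\[
R_T(k^*\circ w^*)\le1-\MPA(\mcT|\tilde{\mcS})+E.
\]
Here $E$ is $E_{\mathrm{fc}}$ or $E_{\mathrm{cv}}$ according to the architecture, computed from the $p$ target inputs.
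\end{theorem}

\begin{proof}
Lemma~\ref{lem:mpa} did not use the optimality of $(w^*,h^*)$, so it applies to $\tilde{\mcS}$, on which the source error is zero. The bounds $R_T(f)\le\hR_{\mcT,\gamma}(f)+E$ proved above hold for all networks at once and involve only the target sample.
\end{proof}

\section{Discussions}
\label{sec:disc}

Our statements make three points explicit: $\|\cdot\|_{2,1}$ sums over rows, $\sigma_i(0)=0$, and $E_{\mathrm{cv}}$ contains $L$. The following examples, which are not needed for the proofs, show that the bounds fail without them.

In each example the input is uniform on $\{e_0+e_q:q\in[2n]\}\subset\mathbb{R}^d$, where $e_0,e_1,\dots$ is the standard basis, and all source and target labels are $1$. For every $J\subseteq[2n]$ we give a network that errs when $q\in J$ and has margin at least $1/2$ otherwise. These networks share their last layer, which serves as the only head. If ties favor larger $J$, training returns the set $J$ of unseen indices. Then $\hR_{\mcS}=0$, $\MPA=1$ and Assumption~\ref{ass} holds with $\bgamma=1/2$, yet $R_T\ge1/2$. So no valid error term can tend to zero at $\gamma=1/2$.

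\emph{Rows.} The first theorems of~\cite{mpa,ledent} omit a transpose that appears in their convolutional bounds and in~\cite{bartlett}, so they could be read as summing over columns. A construction in the style of Magen and Shamir~\cite{magen} excludes this reading. With $d=O(n)$, take unit vectors $v_J$ orthogonal to $e_0,\dots,e_{2n}$ and at mutual distance at least $1$; normalized random sign vectors will do. Let $M^1=I$ and $A^1=I+v_Je_0^\top$. The origin and the points $e_0+e_q+v_J$ are at mutual distance at least $1$. By Lipschitz extension, some $1$-Lipschitz $\varphi$ with $\varphi(0)=0$ equals $-1/2$ at such a point if $q\in J$, and $1/2$ if not. Take $\sigma_1=\varphi(\cdot)e_0$ and output $(\varphi,0)$. Summing over columns would give $\FA=O(1)$.

\emph{Activations.} Precede this network by a layer with $A=M=I$ and activation $z\mapsto\mathrm{ReLU}(z)+(d-1)e_0$. Replace $v_Je_0^\top$ by $v_Je_0^\top/d$, and choose $\varphi$ for the points $de_0+e_q+v_J$. Now $\FA=O(1)$ even when summing over rows.

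\emph{Depth.} Take a ReLU network with one patch per layer, a spare coordinate $e_*$, depth $L=4n+1$, and $\lambda=n^2$. The hidden reference matrices are diagonal. Layer $2q-1$ multiplies coordinate $q$ by $\lambda$, layer $2q$ divides it by $\lambda$, and each multiplies coordinate $*$ by $\lambda$ and fixes the rest. The last layer, equal to its reference, outputs coordinates $0$ and $*$. For $q\in J$, add $2\lambda^{2q-4n-1}e_*e_q^\top$ to layer $2q$. The scores are $(1,2)$ if $q\in J$ and $(1,0)$ otherwise. For unseen $q$ we have $B_{2q-1}=\sqrt2$ and $\kappa_{2q}\le2(\lambda+2/\lambda)^{4n-2q}$, so $T_{2q}=O(1/\lambda)$. The other $T_i$ vanish. Thus $\GA=O(n^{-1/2})$, while $\log N'=O(\log n)$.

\section{Conclusion}

The MPA bounds, including the margin bounds on which they rest, follow from counting perceptron updates. The weight norms limit how many updates rebuild the network on a double sample, and a union bound over the lists of updates turns that count into a bound on the risk.

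\end{document}
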